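# "How Near, and How Far?" — The Exact Range of Perfect Network Formation on a Ring

Claude

*Autonomous unpublished manuscript*

***Abstract*—Users of peer-to-peer and social networks must find like-minded peers from noisy lists of acquaintances. We study this problem in the model of Wong and Marbach, where $2n+1$ users sit on a hidden ring and user $u$ lists a user at distance $d$ with probability $C_ue^{-2d/\lambda}$. Network formation is perfect at resolution $\Delta$ if a given user identifies the users within distance $\Delta$ with $o(\Delta)$ mistakes. Assuming $\lambda\to\infty$ and $\lambda,\Delta=o(n)$, we replace the known sufficient conditions by necessary and sufficient ones. If the $C_u$ are bounded away from zero, thresholding the number of common friends can succeed exactly when $\lambda^{3/4}\ll\Delta\le(\frac12+o(1))\lambda\log\lambda$. If all $C_u=1$, some algorithm succeeds exactly when $\sqrt{\lambda/\log\lambda}\ll\Delta\ll\lambda^{-1/6}e^{\zeta(3)\lambda^2/2}$. If all $C_u$ equal a constant $c<1$, the exact range is $\sqrt\lambda\ll\Delta\ll e^{\mathrm{Li}_3(c)\lambda^2/2}$, and a polynomial-time algorithm covers this range for arbitrary unknown $C_u\in[c,1]$.**

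## I. Introduction

We consider a user who wants to connect to everyone whose interests lie within a given distance $\Delta$ of its own, and to nobody else. Distances cannot be observed. Each user only has a random list of acquaintances, of length of order $\lambda$, that favors nearby users.

Wong and Marbach [1] call network formation *perfect* if the relative numbers of missed and of wrongly accepted users both vanish. They analyze *neighborhood refinement*, in which two users connect when their lists overlap enough. Their main theorem states that, on a ring of $2n+1$ users, this mechanism is perfect if

$$\log n\ll\lambda\ll n/\log n,\qquad \lambda^{3/4}\log^{1/4}n\ll\Delta=O(\lambda).\tag{1}$$

Here $a\ll b$ means $a=o(b)$. The theorem leaves open which of these four restrictions come from the analysis, which from the mechanism, and which from the problem itself.

We settle this question for $\lambda\to\infty$ and $\lambda,\Delta=o(n)$. Our contributions are: (a) we find the exact range of neighborhood refinement when the users' socialness parameters are bounded away from zero, which relaxes all four restrictions in (1); (b) for users of equal, constant socialness we find the exact range over all algorithms, and attain it with an algorithm that also tolerates more social users; and (c) we prove that no algorithm can be free of mistakes with high probability, as suspected in [1].

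The largest gain is at large resolutions. It is suggested in [1] that $\Delta$ cannot exceed the order of the list length. We show that it can be exponential in $\lambda^2$, and we locate the limit up to a constant factor.

## II. Related Work

Common-neighbor counts have been analyzed for link prediction in latent space models [2] and for distance estimation in small-world graphs [3]. Apart from [1], the closest result is that of Chen, Kannan and Khanna [4], who use the same exponential link probability for random points on a segment. In our units, they order the points to precision $O(\sqrt{\lambda\log(n/\lambda)})$, provided that $\lambda$ is at least a large multiple of $\log(n/\lambda)$. Our thresholds contain no logarithm of $n$, and they hold however slowly $\lambda$ grows.

In the seriation literature the link probability typically varies on the scale of the whole population. For bi-Lipschitz links, the optimal maximum rank error is of order $\sqrt{n\log n}$ [5], [6]. Smaller errors are possible for links that vanish abruptly [7], [8]. These papers allow unknown links and control all vertices at once, which we do not. We borrow from them the idea of improving a rough order by comparisons on held-out data. Papamichalis and Ruane [9] show that immediate neighbors cannot be recovered on a ring whose smooth link has bounded total decay. The logarithmic gain that we obtain for $C_u=1$ resembles a classical effect in nonregular location estimation [10].

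Our upper limit comes from points of the ring that no link crosses. Such points are a familiar obstacle in one-dimensional long-range percolation [11] and in soft random geometric graphs [12]. Reversing a segment is likewise a known obstacle to recovering a hidden cycle [13]. The main step here is a Peierls-type count showing that all other ways to split a long interval into two large parts add only a constant factor. We combine it with a search algorithm that works up to this limit.

## III. Model and Problem Statement

We use the model of [1].

**User Distance Function:** The $2n+1$ users occupy the points of a ring according to an unknown *placement*, and $d(u,v)$ is the number of ring steps between $u$ and $v$. We fix a user $u$. Given an orientation of the ring, $x_v\in[-n,n]$ is the position of $v$ relative to $u$.

**Neighborhood Discovery:** Each user $w$ obtains a list $S_w$. The indicators $A_{wv}=\mathbf 1\{v\in S_w\}$, $v\ne w$, are independent, with

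$$\Pr(A_{wv}=1)=C_w\alpha^{d(w,v)},\qquad \alpha=e^{-2/\lambda}.$$

The number $C_w\in(0,1]$ is the socialness of $w$. The resolution $\Delta$ is a positive integer. Throughout the paper, $c\in(0,1]$ is a fixed constant and

$$\lambda=\lambda(n)\to\infty,\qquad \lambda=o(n),\qquad \Delta=\Delta(n)=o(n).\tag{2}$$

The $C_w$ are called constants in [1]. We read this as a uniform bound $C_w\ge c$, and state it wherever it is used.

**Neighborhood Refinement:** Given deterministic thresholds $k_{uv}>0$, user $u$ selects

$$N_u=\{v\ne u:\#(S_u\cap S_v)\ge k_{uv}\}.$$

The thresholds may depend on the users and on all model parameters, but not on the placement. More generally, an *algorithm* is any rule, possibly randomized, that computes a set $N_u$ from the lists and the parameters.

**Research Questions:** For which $\lambda$ and $\Delta$ does neighborhood refinement succeed? For which does any algorithm succeed?

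## IV. Main Results

Let $T_u=\{v\ne u:d(u,v)\le\Delta\}$ be the target set, and let $M_u=\#(N_u\triangle T_u)$ be the number of mistakes. With $u$ itself left out, the accuracy ratio $\rho_u$ and the false positive ratio $\tau_u$ of [1] satisfy $(1-\rho_u)+\tau_u=M_u/(2\Delta)$. The criterion of [1] therefore takes the following form.

**Definition 1.** *An algorithm achieves* perfect network formation with resolution $\Delta$ *if, for every $\xi>0$, $\Pr(M_u\ge\xi\Delta)\to0$ uniformly over placements.*

Our first result concerns the mechanism of [1]. For real $0\le d\le n$, let

$$m(d)=(\lambda/2+d)\alpha^d+(d-\lambda/2)\alpha^{2n+1-d}.$$

**Theorem 1.** *Assume (2) and $C_w\in[c,1]$ for all $w$. Neighborhood refinement achieves perfect network formation for some choice of thresholds if and only if*

$$\lambda^{3/4}\ll\Delta\le\left(\tfrac12+o(1)\right)\lambda\log\lambda.$$

*In this range one may take $k_{uv}=C_uC_v\,m(\min\{\Delta,\frac12\lambda\log\lambda\})$.*

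Our second result concerns all algorithms. Let

$$\Lambda=-\log(1-c\alpha),\qquad \sigma=\sqrt{\lambda/\Lambda},\qquad q=\prod_{d\ge1}(1-c\alpha^d)^{2d}.$$

**Theorem 2.** *Assume (2), and consider the condition*

$$\sigma\ll\Delta\ll1/q.\tag{3}$$

*(a) If (3) holds, a polynomial-time algorithm achieves perfect network formation whenever all $C_w\in[c,1]$. It uses $n,\lambda,\Delta$ and $c$, but not the values $C_w$.*

*(b) If (3) fails and all $C_w\le c$, no algorithm achieves perfect network formation, even if it knows every list and every $C_w$.*

Write $\mathrm{Li}_3(c)=\sum_{k\ge1}c^k/k^3$, so that $\mathrm{Li}_3(1)=\zeta(3)$.

**Corollary 1.** *Assume (2) and $C_w=c$ for all $w$. Perfect network formation is possible if and only if*

$$\begin{aligned}
\sqrt\lambda&\ll\Delta\ll e^{\mathrm{Li}_3(c)\lambda^2/2}&&\text{when }c<1,\\
\sqrt{\lambda/\log\lambda}&\ll\Delta\ll\lambda^{-1/6}e^{\zeta(3)\lambda^2/2}&&\text{when }c=1.
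\end{aligned}$$

The tolerance for mistakes in Definition 1 cannot be removed.

**Proposition 1.** *Assume (2). For any $C_w\in(0,1]$ and any algorithm, there is a placement with $\Pr(N_u=T_u)\le\frac12+o(1)$.*

Each limit has a simple explanation. The mean overlap falls by about $d^2/\lambda$ at small distances $d$, while its noise is of order $\sqrt\lambda$. The two balance at $d=\lambda^{3/4}$. Beyond roughly $\frac12\lambda\log\lambda$, two lists are usually disjoint. For general algorithms, $\sigma$ is the distance by which $u$ can be moved without noticeably changing the law of the data. Finally, $1/q$ is the typical distance to a point of the ring that no link crosses.

### A. Comparison with the Earlier Conditions

Take $\lambda=n^{1/3}$, the example of [1]. Condition (1) covers $n^{1/4}\log^{1/4}n\ll\Delta=O(n^{1/3})$. By Theorem 1, the true range of the mechanism is $n^{1/4}\ll\Delta\le(\frac16+o(1))n^{1/3}\log n$. Theorem 2 covers $n^{1/6}\ll\Delta\ll n$, and gains a further factor $\sqrt{\log n}$ at the lower end when $c=1$.

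Now take $\lambda=\sqrt{\log n}$ and all $C_w=1$. Neither (1) nor the degree condition of [4] holds. Nevertheless, perfect network formation is possible for $\sigma\ll\Delta\ll n^{\zeta(3)/2}(\log n)^{-1/12}$, where $\zeta(3)/2\approx0.601$.

Section V proves Theorem 1, and Sections VI and VII prove the remaining statements. In the proofs $n$ is large, and $b,B$ are positive constants that may change from line to line. They may depend on $c$ and on other constants fixed in the argument. When we distinguish ranges of $\Delta$, we pass to subsequences.

## V. Analysis of Neighborhood Refinement

### A. The Mean Overlap

**Lemma 1.** *For distinct users $v,v'$ at distance $d$,*

$$\sum_{w\ne v,v'}\alpha^{d(v,w)+d(w,v')}=m(d)+O(\alpha^d).$$

*The function $m$ is decreasing, and $m(d)=\Theta((\lambda+d)\alpha^d)$. For $d\le d'$,*

$$m(d')\le Be^{-(d'-d)/\lambda}m(d).\tag{4}$$

*For fixed $K$ and $d\le d'\le K\lambda$,*

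$$m(d)-m(d')=\Theta\big((d'^2-d^2)/\lambda\big).\tag{5}$$

*Proof:* Let $w$ range over a continuous circle of length $2n+1$. The exponent equals $d$ on the arc between $v$ and $v'$, equals $2n+1-d$ on the opposite arc, and is linear with slope $\pm2$ elsewhere. Integration gives $m(d)$. The total variation of the integrand and the two omitted terms are $O(\alpha^d)$, which proves the first claim.

The second term of $m(d)$ lies in $[0,d\alpha^d]$ if $d\ge\lambda/2$, and is $o(\lambda)$ otherwise. This gives the order of $m$. Then (4) follows from $(\lambda+d')/(\lambda+d)\le e^{(d'-d)/\lambda}$. Monotonicity and (5) follow from $m'(d)=-(2d/\lambda)(\alpha^d-\alpha^{2n+1-d})$. ∎

For $v$ at distance $d$ from $u$, the overlap $X=\#(S_u\cap S_v)$ is a sum of independent Bernoulli variables, with

$$\mathrm{Var}\,X\le\mathbb EX=C_uC_v\big(m(d)+O(\alpha^d)\big).$$

If $d=O(\lambda)$, then $\mathrm{Var}\,X=\Theta(\lambda)$, because the terms with $\lambda\le d(u,w)\le2\lambda$ have means bounded away from $0$ and $1$.

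### B. Sufficiency in Theorem 1

Suppose first that $\lambda^{3/4}\ll\Delta=O(\lambda)$, so that $k_{uv}=C_uC_vm(\Delta)=\Theta(\lambda)$. By (4), there is a constant $K>\Delta/\lambda$ with $\mathbb EX\le k_{uv}/2$ for $d>K\lambda$. By Chebyshev's inequality, such a user is accepted with probability at most $Bm(d)/\lambda^2$. These probabilities sum to $O(1)$.

Put $a=\lambda^{3/2}/\Delta$. If $d\le K\lambda$ and $|d-\Delta|\ge a$, then (5) gives $|\mathbb EX-k_{uv}|\ge b\Delta|d-\Delta|/\lambda$, with the mean on the correct side of the threshold. A mistake therefore has probability at most $Ba^2/(d-\Delta)^2$. Only $O(a)$ users have $|d-\Delta|<a$. Hence $\mathbb EM_u=O(a)=o(\Delta)$.

Suppose next that $\Delta\gg\lambda$. Put $\Delta'=\min\{\Delta,\frac12\lambda\log\lambda\}$, so that $\Delta'=(1-o(1))\Delta$ and $m(\Delta')\ge b$. By Markov's inequality and (4), a user with $d>\Delta'$ is accepted with probability at most $Be^{-(d-\Delta')/\lambda}$. If $d\le\Delta'-K\lambda$ for a large constant $K$, then $\mathbb EX\ge2k_{uv}$. Such a user is rejected with probability at most $4/\mathbb EX\le Be^{-(\Delta'-d)/\lambda}$. Summing gives $\mathbb EM_u\le B\lambda+2(\Delta-\Delta')=o(\Delta)$.

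### C. Necessity in Theorem 1

Suppose that $\Delta=O(\lambda^{3/4})$ along a subsequence. Fix $v$ and $1\le d\le\Delta$, and let $X_d$ denote its overlap with $u$ when it is placed at distance $d$. By (5), the means of $X_d$ and $X_{d+\Delta}$ differ by $O(\sqrt\lambda)$. Both variances are $\Theta(\lambda)$. The Berry–Esseen theorem gives, for every threshold $k$,

$$\Pr(X_d<k)+\Pr(X_{d+\Delta}\ge k)\ge b.$$

Indeed, the first term is bounded below if $k\ge\mathbb EX_d$, and the second is otherwise.

Under a uniformly random placement, each of the $2n$ other users is at each distance with probability $1/n$. The number of mistakes within distance $2\Delta$ thus has mean at least $2b\Delta$. As it is at most $4\Delta$, we obtain $\Pr(M_u\ge b\Delta)\ge b/4$.

Finally, suppose that $\Delta\ge(\frac12+2\eta)\lambda\log\lambda$ along a subsequence, for a fixed $\eta>0$. For $d\ge(\frac12+\eta)\lambda\log\lambda$ we have $\Pr(X>0)\le\mathbb EX=o(1)$ uniformly. These users form a nonvanishing fraction of $T_u$, and each is rejected with probability $1-o(1)$ because thresholds are positive. ∎

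## VI. Analysis of Small Resolutions

### A. Impossibility

For all impossibility results it suffices to treat $C_w=c$. Indeed, lists with $C_w\le c$ can be simulated, without knowing the placement, by keeping each entry of $S_w$ with probability $C_w/c$.

**Lemma 2.** *Let all $C_w=c$, and let $1\le s\le\Delta$ be an integer. For every algorithm there is a placement with $\Pr(M_u\ge s)\ge\frac12-2s/\sigma$.*

*Proof:* Compare a placement with the one obtained by exchanging $u$ and a user $u'$ at distance $s$. The two target sets differ in $2s$ users, so every output makes at least $s$ mistakes for one of them. It suffices to show that the two laws of the lists have total variation distance $\mathrm{TV}\le4s/\sigma$.

Let $\theta(x)=\arcsin\sqrt{c\alpha^x}$. The Hellinger affinity between the laws of a link at distances $x$ and $x'$ is $\cos(\theta(x)-\theta(x'))$. Affinities multiply over independent links, and $\mathrm{TV}^2$ is at most one minus the squared affinity. For each $w\ne u,u'$, four links are affected. Therefore

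$$\mathrm{TV}^2\le4\sum_{w\ne u,u'}\big(\theta(d(u,w))-\theta(d(u',w))\big)^2.$$

By Cauchy–Schwarz, each summand is at most $s\int\theta'^2$, where the integral runs between the two distances. A point $x\ge1$ lies in at most $2(2s+1)\le6s$ of these intervals. Moreover,

$$\int_1^\infty\theta'(x)^2dx=\frac1{\lambda^2}\int_1^\infty\frac{c\alpha^x}{1-c\alpha^x}dx=\frac{\Lambda}{2\lambda}.$$

Hence $\mathrm{TV}^2\le12s^2/\sigma^2$. ∎

Note that $\Lambda=\Theta(1)$ if $c<1$, and $\Lambda=\log\lambda+O(1)$ if $c=1$. In particular $\sigma\to\infty$, and Proposition 1 follows by taking $c=1$ and $s=1$.

If $\Delta\le K\sigma$ along a subsequence, with $K\ge1$, take $s=\lceil\Delta/(16K)\rceil$. Then some placement has $\Pr(M_u\ge\Delta/(16K))\ge1/4$. So $\Delta\gg\sigma$ is necessary in Theorem 2(b).

### B. An Ordering Algorithm

We prove Theorem 2(a) for $\sigma\ll\Delta\le\lambda^{20}$. Ties are broken by user labels.

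**Rough Ordering:** Each user joins a group $V_0$ or $V_1$ by an independent fair coin. Put

$$\hat C_w=\max\Big\{c,\frac{\#S_w}{2\sum_{d=1}^n\alpha^d}\Big\},\qquad Y_{vv'}=2\sum_{w\in V_0\setminus\{v,v'\}}\frac{A_{wv}A_{wv'}}{\hat C_w^2}.$$

Let $h=\lceil\lambda^{4/5}\rceil$ and $t=\lceil2(\Delta+\lambda)/h\rceil$. Form the graph $\Gamma$ that joins $v$ and $v'$ when $Y_{vv'}\ge(m(h)+m(2h))/2$. Let $W$ be the set of users within $t$ hops of $u$ in $\Gamma$. Choose a user $z$ exactly $2t+1$ hops from $u$, and return the empty set if there is none. Sort $W$ by hop distance from $z$, and let $y_v$ be the rank of $v$ minus the rank of $u$.

**Lemma 3.** *With probability $1-o(1)$, the user $z$ exists and the following holds for one orientation of the ring. The set $W$ contains all users with $|x_v|\le\Delta+\lambda$, and $|y_v-x_v|\le6h$ for all $v\in W$ with $\min\{|x_v|,|y_v|\}\le\Delta+\lambda$.*

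*Proof:* Given $A_{wv}=A_{wv'}=1$, the mean of $|\hat C_w-C_w|$ is $O(\lambda^{-1/2})$. Since $x^{-2}$ is Lipschitz on $[c,\infty)$, Lemma 1 gives

$$\mathbb EY_{vv'}=(1+O(\lambda^{-1/2}))\,m(d),\qquad d=d(v,v').$$

The contributions of different users $w$, including their coins, are independent and bounded, with total variance $O(\lambda)$. By (5), $m(h)-m(2h)=\Theta(\lambda^{3/5})$.

Call $v$ *regular* if $\Gamma$ joins it to all other users within distance $h$ and to none beyond distance $2h$. By Bernstein's inequality, a given pair violates this requirement with probability at most $e^{-b\lambda^{1/5}}$. For $d>\lambda^2$ we use instead the bound $Be^{-d/\lambda}$ from Markov's inequality. As $th$ is at most polynomial in $\lambda$, all users within distance $15th$ of $u$ are regular with probability $1-o(1)$. Assume this, and note that $th=o(n)$.

Then $W$ contains the positions $[-th,th]$ and is contained in $[-2th,2th]$. The user at position $7th$ is connected to $u$ and is more than $3t$ hops away, so $z$ exists. All of $[-2th,2th]$ is within $2t$ hops of $u$, so $2th<|x_z|\le6th$. Orient the ring so that $x_z<0$. Shortest paths from $z$ to $W$ have at most $4t$ hops, and thus use only regular users.

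Let $v,v'\in W$ with $x_{v'}>x_v+3h$. A shortest path from $z$ to $v'$ has steps of length at most $2h$, so it visits a user within distance $h$ of $v$. That user is at most one hop from $v$ and at least two hops from $v'$. Hence $v$ is sorted before $v'$.

Every rank is therefore within $3h$ of the true rank in $W$. The true rank of $v$ minus that of $u$ equals $x_v$ if $|x_v|\le th$, and exceeds $th$ in absolute value otherwise. Since $th-6h>\Delta+\lambda$, the lemma follows. ∎

If $\Delta\ge\lambda^{5/6}$, the algorithm returns $\{v\in W\setminus\{u\}:|y_v|\le\Delta\}$. On the event of Lemma 3, $M_u=O(h)=o(\Delta)$. For smaller $\Delta$ it takes one more step.

**Weighted Vote:** Define candidates and voters by

$$U=\{v\in W:|y_v|\le2\lambda^{5/6}\},\qquad Q=\{w\in W\cap V_1:\lambda^{9/10}\le y_w\le\lambda\}.$$

Sort $U$ by the score

$$Z_v=\sum_{w\in Q}\psi_wA_{wv},\qquad \psi_w=\frac1{1-c+y_w/\lambda}.$$

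Return the users other than $u$ whose rank is within $\Delta$ of the rank of $u$.

To analyze this step, assume the event of Lemma 3. Then $T_u\subset U$, and $x_w-x_v=(1+o(1))y_w$ uniformly for $w\in Q$ and $v\in U$. The total weight $\Psi=\sum_{w\in Q}\psi_w$ satisfies

$$\Psi\ge\frac12\sum_{w:\,2\lambda^{9/10}\le x_w\le\lambda/2}\frac{\mathbf 1\{w\in V_1\}}{1-c+x_w/\lambda}.$$

For either fixed orientation, the sum on the right has unconditional mean $\Theta(\lambda\Lambda)$ and independent terms of size at most $\lambda^{1/10}$. By Chebyshev's inequality for both orientations, $\Psi\ge b\lambda\Lambda$ with probability $1-o(1)$.

Condition on the coins and on the lists of $V_0$, and assume both good events. This fixes $U$, $Q$ and the weights, and leaves the law of the lists of $V_1$ unchanged. For $v,v'\in U$ with $x_{v'}-x_v=d>0$,

$$\mathbb E(Z_{v'}-Z_v)=\sum_{w\in Q}\psi_wC_w\alpha^{x_w-x_{v'}}(1-\alpha^d)\ge b\Psi d/\lambda.$$

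Also $\mathrm{Var}\,A_{wv}\le1-c+2d(w,v)/\lambda\le3/\psi_w$, so $\mathrm{Var}(Z_{v'}-Z_v)\le6\Psi$. Consequently

$$\Pr(Z_{v'}\le Z_v)\le\frac{B\lambda^2}{\Psi d^2}\le\frac{B\sigma^2}{d^2}.$$

The expected error in the rank of any candidate is thus at most $2\sum_{d\ge1}\min\{1,B\sigma^2/d^2\}=O(\sigma)$.

Fix $\eta\in(0,1)$. A user with $0<|x_v|\le(1-\eta)\Delta$ is missed only if its rank error and that of $u$ sum to more than $\eta\Delta$. This has probability $O(\sigma/(\eta\Delta))=o(1)$. As $\eta$ is arbitrary, the expected number of missed users is $o(\Delta)$. The output has at most $2\Delta=\#T_u$ members, so there are no more false positives than missed users. This proves Theorem 2(a) for $\Delta\le\lambda^{20}$. ∎

## VII. Analysis of Large Resolutions

Let $G$ be the undirected graph that joins two users if either lists the other. When all $C_w=c$, a pair at distance $d$ is not joined with probability $e^{-J(d)}$, where $J(d)=-2\log(1-c\alpha^d)$. With $\beta=2ce^{-2}$, we have

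$$q=e^{-\sum_{d\ge1}dJ(d)},\qquad J(d)\ge\beta\ \text{ for }d\le\lambda,\qquad \sum_{d>\lambda^2}dJ(d)=o(1).\tag{6}$$

Expanding the logarithm and summing over $d$ gives

$$\log\frac1q=\frac12\sum_{k\ge1}\frac{c^k}{k\sinh^2(k/\lambda)}=\frac{\lambda^2}2\mathrm{Li}_3(c)-\frac16\sum_{k\le\lambda}\frac{c^k}k+O(1).\tag{7}$$

Here we used that $\sinh^{-2}x-x^{-2}$ is $-\frac13+O(x^2)$ for $x\le1$ and $O(x^{-2})$ for $x>1$. Corollary 1 follows from Theorem 2, (7) and the estimates of $\Lambda$ in Section VI-A.

### A. Impossibility

Let all $C_w=c$, and suppose that $\Delta q$ is bounded away from zero along a subsequence. Measure positions clockwise, and let gap $a$ lie between positions $a$ and $a+1$. A gap is a *cut* if no edge of $G$, drawn along its shorter arc, covers it. This has probability $q_n=\exp(-\sum_{d\le n}dJ(d))\ge q$.

Two gaps at distance $1\le j\le\Delta$ are both cuts with probability

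$$q_n^2\exp\Big(\sum_{d\le n}\max\{d-j,0\}J(d)\Big).$$

By (6), this is always at most $q_ne^{-\beta\lfloor\lambda\rfloor}$, and it is $(1+o(1))q_n^2$ if $j>\lambda^2$. So the number $X$ of cuts among $\lfloor\Delta/4\rfloor$ consecutive gaps satisfies

$$\mathbb EX^2\le(1+o(1))\big(\mathbb EX+(\mathbb EX)^2\big).$$

Since $\mathbb EX\ge b$, it follows that $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$ is bounded away from zero.

Let $F$ be the event that there are cuts in both $[\Delta/4,\Delta/2]$ and $[3\Delta/2,2\Delta]$. Decreasing events of independent edges are positively correlated (Harris's inequality [14]), so $\Pr(F)\ge b$.

On $F$, let $a$ be the first cut in the first interval and $a'$ the last cut in the second. Reverse the order of the users at positions $a+1,\dots,a'$. This preserves the likelihood of the lists. Indeed, distances within the segment and within its complement are unchanged. All pairs between the two parts are unlinked, and their multiset of distances is unchanged.

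The cuts $a$ and $a'$ remain the first and the last in their intervals. Hence, for fixed lists, reversal pairs up the placements that satisfy $F$, and paired placements have equal likelihood.

Reversal moves the last $\lfloor\Delta/2\rfloor$ users of the segment from outside $T_u$ into $T_u$. Every output therefore makes at least $\Delta/5$ mistakes for one placement of each pair. Under a uniformly random placement,

$$\Pr(M_u\ge\Delta/5)\ge\Pr(F)/2\ge b.$$

This completes the proof of Theorem 2(b). ∎

### B. Connectivity of Windows

The absence of cuts does not imply connectivity, because different components can interleave. The next lemma shows that, for splits into two large parts, interleaving costs only a constant factor. Put

$$r=\lceil\lambda^2\rceil,\qquad g=2r^2,\qquad \ell=\lceil\lambda^9\rceil.$$

A *window* is a set of $2\ell$ consecutive users. Its *giant*, if it exists, is a component of the induced graph that omits at most $g$ of its users.

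**Lemma 4.** *Let all $C_w=c$ and $2\ell\le n$. A window has a giant with probability at least $1-B\ell q$.*

*Proof:* We start with a count of binary words. Consider words

$$\mathbf w=1^{e_1}0^{f_1}\cdots1^{e_j}0^{f_j},\qquad j\ge0,\quad 1\le e_i,f_i\le2\ell,$$

and call $1^{e_i}0^{f_i}$ the $i$th *piece*. An *inversion* is a pair consisting of a $1$ and a later $0$. Let $\mathrm{inv}(\mathbf w)$ count the inversions at distance at most $\lambda$. The $i$th piece contains an inversion at each distance $1,\dots,e_i+f_i-1$, so

$$\mathrm{inv}(\mathbf w)\ge\sum_{i=1}^j\min\{e_i+f_i-1,\lfloor\lambda\rfloor\}.\tag{8}$$

For every integer $1\le\kappa\le\sqrt\lambda$ we also have

$$\mathrm{inv}(\mathbf w)\ge\lfloor j/\kappa\rfloor\,\kappa^2/2.\tag{9}$$

To see this, take disjoint groups of $\kappa$ consecutive pieces. If a group has length at most $\lambda$, each pair $i\le i'$ of its pieces supplies a counted inversion. Otherwise (8), applied to the group, gives at least $\lambda/2\ge\kappa^2/2$ counted inversions, because $e_i+f_i-1\ge(e_i+f_i)/2$.

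Since $\ell^2e^{-\beta\lfloor\lambda\rfloor}\to0$, there is a constant $B_0$ with

$$\sum_{1\le e,f\le2\ell}\exp\big(-\beta\min\{e+f-1,\lfloor\lambda\rfloor\}\big)\le B_0.$$

Choose a constant $\kappa$ with $\exp(\beta\kappa/2)\ge2B_0$. Applying (8) to one half of the exponent and (9) to the other, we obtain

$$\sum_{\mathbf w}e^{-2\beta\,\mathrm{inv}(\mathbf w)}\le\sum_{j\ge0}B_0^j\,e^{-\beta\lfloor j/\kappa\rfloor\kappa^2/2}\le2e^{\beta\kappa^2/2}.\tag{10}$$

Now suppose that the window has no giant. Its users can then be colored $0$ and $1$ so that each color has at least $g$ users and no edge joins different colors. For one color, take a component of size at least $g$ if there is one. Otherwise, add components until their total size first reaches $g$. We distinguish two cases.

*Case 1: each color has a run of length at least $r$.* After possibly exchanging the colors, the window contains a stretch $0^r\,\mathbf w\,1^r$ with $\mathbf w$ as above. For $d\le r$, each residue class modulo $d$ in this stretch begins with $0$ and ends with $1$. It therefore has one more change from $0$ to $1$ than from $1$ to $0$. So the number of differently colored pairs at distance $d$ equals $d$ plus twice the number of inversions at distance $d$.

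By (6), the probability that none of these pairs is an edge is at most

$$\exp\Big(-\sum_{d\le r}dJ(d)-2\beta\,\mathrm{inv}(\mathbf w)\Big)=(1+o(1))\,q\,e^{-2\beta\,\mathrm{inv}(\mathbf w)}.$$

We sum over the at most $2\ell$ starting points of the stretch and use (10). This case has probability at most $B\ell q$.

*Case 2: some color has no run of length $r$.* That color has more than $g/r=2r$ runs, so the coloring has $\nu\ge2r$ color changes. It contains a word with at least $(\nu-1)/2$ pieces. By (9) with $\kappa=\lfloor\sqrt\lambda\rfloor$, at least $b\nu\sqrt\lambda$ differently colored pairs are within distance $\lambda$. There are at most $2(2\ell)^\nu$ colorings with $\nu$ changes. By (6), this case has probability at most

$$\sum_{\nu\ge2r}2\big(2\ell e^{-b\sqrt\lambda}\big)^\nu\le e^{-b\lambda^{5/2}},$$

which is $o(q)$ by (7). ∎

### C. A Search Algorithm

It remains to prove Theorem 2(a) for $\lambda^{20}<\Delta\ll1/q$. In this range $\ell^2=o(\Delta)$.

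**Two-Sided Search:** Delete from $G$ all users within $2\ell$ hops of $u$. Call a remaining user a *root* if it is adjacent to a deleted one. From each root, run a separate breadth-first search in the remaining graph, until it has found $\Delta$ users or has exhausted its component. Return the union of the sets found.

Since $C_w\ge c$, we can couple $G$ with a subgraph generated with all $C_w=c$. Giants will refer to this subgraph, so they are connected in $G$ as well.

By Lemma 4, the expected number of users of a window that are not in a giant of that window is at most $g+B\ell^2q=o(\ell)$. By translation invariance, we can fix a window $I_0\ni u$ such that $u$ is in its giant with probability $1-o(1)$. Consider the translates of $I_0$ by multiples of $\ell$ that lie in $R=[-3\Delta,3\Delta]$. With probability $1-o(1)$, the following three statements hold.

1. The user $u$ is in the giant of $I_0$.
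2. Each of these windows has a giant. By Lemma 4, this fails with probability $O(\Delta q)$.
3. No user in $R$ has an edge of $G$ longer than $\lambda^4$. This fails with probability $O(\Delta\lambda e^{-2\lambda^3})$, which vanishes because $\log\Delta=O(\lambda^2)$.

Assume all three. The giant of $I_0$ is then deleted, and all deleted users and roots lie within distance $(2\ell+1)\lambda^4\le\ell^2$ of $u$. Giants of consecutive windows intersect, since the windows share $\ell>2g$ users. A path in $R$ that crosses a window visits at least $2\ell/\lambda^4-1>g$ of its users, and so meets its giant.

*No search goes too far.* Fix $\eta\in(0,1)$. Suppose that a search finds a user beyond distance $(1+\eta)\Delta$, and let $v$ be the first such user, say with $x_v>0$. The search path from the root to $v$ lies in $R$ and is a shortest path in the remaining graph. It meets the giant of every window in $(\ell^2,x_v-\ell^2)$, and no member of these giants is deleted.

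From each such meeting point, the path takes at least $\ell^2/\lambda^4>2\ell$ further hops to reach $v$, whereas the whole giant is within $2\ell$ hops. All these giants were therefore found before $v$. Counting every second window shows that they contain at least $(1-o(1))(1+\eta)\Delta>\Delta$ users. This contradicts the stopping rule.

*Both sides are covered.* The giants of the windows in $(\ell^2,3\Delta]$ form a connected set of more than $\Delta$ undeleted users. A path in $R$ joins $u$ to this set. The user following the last deleted user on that path is a root, and its search finds $\Delta$ users.

None of them lies to the left of $I_0$. Otherwise an undeleted path in $R$ would cross $I_0$ and meet its deleted giant. So $N_u$ contains $\Delta$ users in $[-2\ell,(1+\eta)\Delta]$. In the same way it contains $\Delta$ users in $[-(1+\eta)\Delta,2\ell]$.

Thus $N_u$ has at least $2\Delta-4\ell-1$ members, all within distance $(1+\eta)\Delta$ of $u$. It follows that $M_u\le4\eta\Delta+4\ell+1$. Since $\eta$ is arbitrary and $\ell=o(\Delta)$, the proof of Theorem 2(a) is complete. ∎
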